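# Truthful and Exactly Budget-Balanced Network Formation with Convex Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who negotiate a network of contracts can gain by misreporting their beliefs. We ask whether a network can instead be formed so that honesty is a dominant strategy, nobody loses by taking part, and payments always sum to zero. In our model the feasible networks form a linear space, and beliefs about returns are private and unrestricted. Each agent has a public, strictly convex, superlinear risk function.

We study mechanisms that maximize reported returns minus an arbitrary penalty, that is, unweighted affine maximizers. Among those that are truthful, voluntary and free of deficit, one has the least penalty. We prove that it balances the budget exactly at every profile of beliefs.

When the risks lie between positive definite quadratics, the networks formed by this mechanism make up a subspace $V^*$ that does not depend on preferences. No mechanism in the class can leave $V^*$. Ours guarantees a positive fraction of the optimal welfare if and only if $V^*$ contains every feasible network. For mean-variance agents it is linear, its total liquidity is an integer, and it is an equilibrium outcome of negotiations in which risk can also be misreported.

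Finally, consider bilateral contracts whose risk is the standard deviation raised to a power $\alpha>1$. Here a deterministic, truthful, voluntary, no-deficit mechanism of any form can have a positive guarantee if and only if $\alpha<2$.

## 1 Introduction

Derivative markets, power grids and trade routes are networks of contracts. The right size of a contract depends on what the parties expect it to return, and those expectations are private. Jalan and Chakrabarti [JC24] study how mean-variance agents negotiate such a network. They show that strategic agents misstate their expected returns, and that all of them can lose as a result. They assume that risk cannot be misreported, and they leave a general welfare analysis open.

Their protocol has one property worth keeping: every payment goes from one agent to another. The classical cure for misreporting gives each agent her marginal contribution to welfare [Gro73], but this needs an outside subsidy. So we ask:

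> **(Q1)** Can a useful network be formed truthfully, voluntarily, and with payments that cancel exactly?

One can remove the subsidy by penalizing large contracts. This usually leaves a surplus, which cannot simply be refunded because refunds change incentives. Exact balance imposes one equation at every profile of beliefs. For quadratic risks these equations can reduce to a matrix equation. For other risks, it is not evident that they have any solution besides the empty network.

The penalty may also have to be so severe that some contracts never form. This raises a second question:

> **(Q2)** Which contracts survive, and how does the answer depend on the network?

The paper makes four contributions.

**A balanced mechanism for convex risks.** Allow any linear feasibility constraints and any public, strictly convex, superlinear risks. Among truthful, voluntary, no-deficit mechanisms that maximize returns minus a penalty, one has the least penalty. This *canonical mechanism* is continuous and exactly balanced (Theorem 3.3). The proof turns any unspent money into a further network that the mechanism could offer.

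**A sharp description of what it can form.** For risks between positive definite quadratics, a dimension count determines the surviving networks, and decides whether a welfare guarantee is possible in this class. When it is, and the risks are strongly convex, natural axioms single out the canonical mechanism (Theorem 4.3). For quadratic risks, the fractions of efficient trade that it realizes sum to an integer fixed by the network (Corollary 4.4).

**Negotiations in which risk can be misreported.** For quadratic risks, the canonical mechanism is an equilibrium outcome of the protocol of [JC24] once agents may also misreport risk (Theorem 5.2). In their bilateral model, every contract between two strategic agents vanishes in every robust equilibrium (Definition 5.1), even with nonlinear reports.

**Mean-variance risk is the critical case.** Consider bilateral networks whose risk is the standard deviation to the power $\alpha$. For $1<\alpha<2$, the canonical mechanism has a positive welfare guarantee. For $\alpha\ge2$, no deterministic, truthful, voluntary, no-deficit mechanism has one (Theorem 6.1).

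Apart from Theorem 6.1, our optimality and impossibility results for mechanisms concern the penalized class only. Guarantees hold for all beliefs, but their size depends on the network and the risks. For non-quadratic risks we prove existence and do not give an efficient algorithm.

## 2 Background and Related Work

**Dominant strategies and budget balance.** Efficient truthful mechanisms are in general unbalanced [GL79]. On unrestricted domains, deterministic truthful balanced mechanisms must ignore some agent's report [NS19]. For bilateral trade of one item, robust balanced mechanisms are essentially posted prices [HR87]. Affine maximizers go back to Roberts [Rob79].

The closest work is that of Andreyanov and Sadzik [AS21]. They damp Walrasian trade to obtain prior-free exchange mechanisms that run a surplus and are nearly efficient with many agents. They also allow interdependent values, which we do not. We obtain exact balance for any number of agents and any linear constraints, and we locate the point at which a market becomes too thin. Recent sharp guarantees for gains from trade [LQRW26, BCWWX26] use Bayesian incentives and a known prior.

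**Competition in demand schedules.** With quadratic utilities and private values, a linear ex post equilibrium in demand schedules [Kyl89, KM89] induces a truthful balanced mechanism. Malamud and Rostek [MR17] construct such equilibria on networks of exchanges with at least three traders each. Bizzarri [Biz26] proves existence and uniqueness for production networks in which each firm chooses one slope. Correa, Lederman and Stier-Moses [CLS14] treat series-parallel markets. Du and Zhu [DZ17] find nonlinear equilibria for two traders with bounded signals. Our main theorem needs neither quadratic utilities nor an equilibrium in schedules.

**Methods.** Taking the supremum of all subsolutions is Perron's method [Ish87]. Here the equation is nonlocal and the solution must be convex, so we need a different improvement step.

Our dimension count and matrix equation are of Brascamp–Lieb type [BCCT08]. When each agent has one contract, the equation is that of the regularized Tyler estimator. Sun, Babu and Palomar [SBP14] analyze its nonsingular solutions by trace and scaling arguments, which we adapt. Singular limits of related iterations are linked to noncommutative rank in [FSG23], and related integer-valued traces occur in free probability [MSY23].

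**Notation.** Agent $k\in[n]$ has a position in $E_k=\mathbb R^{d_k}$, and $E=\bigoplus_kE_k$. We write $w_k$ for the $k$-th block of $w\in E$, and $V_k=\{w_k:w\in V\}$ for a subspace $V$. For a symmetric matrix $A$, we write $A(x,y)=x^TAy$ and $A(x)=A(x,x)$. Its pseudoinverse is $A^+$, and its $k$-th diagonal block is $A_{kk}$.

**Background: bilateral networks.** In [JCS24, JC24] a network is a symmetric matrix $W$, and prices form an antisymmetric matrix $P$. Agent $k$ holds $w_k=We_k$ and has utility
$$\langle\mu_k-Pe_k,w_k\rangle-\gamma_k\,w_k^T\Sigma w_k,\qquad \gamma_k>0,\ \Sigma\succ0 .$$
The pair $(W,P)$ is *stable* if every agent's position is optimal at the given prices. Symmetric and antisymmetric matrices are orthogonal complements. Our model keeps this structure and allows any subspace.

## 3 Truthful Network Formation

**Definition 3.1 (Network setting).** The feasible networks form a linear subspace $\mathcal W\subseteq E$ of dimension $N\ge1$. If the network is $w$ and agent $k$ pays $\pi_k$, her utility is
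$$\langle\mu_k,w_k\rangle-r_k(w_k)-\pi_k .$$
Her belief $\mu_k$ is private and can be any vector in $E_k$. Her risk $r_k:E_k\to[0,\infty)$ is public and strictly convex. It satisfies $r_k(0)=0$, and $r_k(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

Total risk, welfare and optimal welfare are
$$R(w)=\sum_kr_k(w_k),\qquad G(\mu,w)=\langle\mu,w\rangle-R(w),\qquad \mathrm{OPT}(\mu)=\max_{w\in\mathcal W}G(\mu,w).$$

A *mechanism* deterministically maps reports $\mu$ to a network $w(\mu)\in\mathcal W$ and payments $\pi_k(\mu)$. Let $U_k(\mu)$ be agent $k$'s utility under honest reports. The mechanism is *admissible* if it has three properties:

1. *Truthful:* honesty is a dominant strategy.
2. *Voluntary:* $U_k(\mu)\ge0$ for all $k$ and $\mu$.
3. *No deficit:* $\sum_k\pi_k(\mu)\ge0$ for all $\mu$.

It is *balanced* if $\sum_k\pi_k(\mu)=0$ for all $\mu$. It has *guarantee* $\rho$ if $G(\mu,w(\mu))\ge\rho\,\mathrm{OPT}(\mu)$ for all $\mu$.

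**Definition 3.2 (Penalized mechanism).** A mechanism is *penalized* if there is a function $J:\mathcal W\to\mathbb R\cup\{\infty\}$, not identically infinite, such that $w(\mu)$ always attains
$$\Phi(\mu)=\max_{w\in\mathcal W}\{\langle\mu,w\rangle-J(w)\}.$$
We shift $J$ so that $\Phi(0)=0$, and call $\Phi$ the *potential*.

The penalty need not be convex, smooth or separable across agents. The choice $J=R$ gives the efficient network. Since $w(\mu)\in\partial\Phi(\mu)$,
$$\Phi(\mu)=\int_0^1\langle\mu,w(\tau\mu)\rangle\,d\tau. \tag{1}$$
Thus the potential measures how much trade the mechanism allows, valued at the agents' beliefs. Define
$$\Phi_k(\mu)=\inf_{h\in E_k}\Phi(\mu+h),\qquad \mathrm{rent}_\Phi=\sum_{k=1}^n(\Phi-\Phi_k).$$
A truthful, voluntary, penalized mechanism must leave agent $k$ a utility of at least $\Phi-\Phi_k$ (Lemma A.1). These rents have to be paid out of welfare.

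Our main result follows. Proofs appear in Appendices A and B.

**Theorem 3.3 (The canonical mechanism).** *In every network setting, there is a unique admissible penalized mechanism whose potential $\Phi^*$ is pointwise at least that of every admissible penalized mechanism. It has the following properties.*

1. *It is balanced.*
2. *$\Phi^*$ is continuously differentiable, $w=\nabla\Phi^*$, and $U_k=\Phi^*-\Phi^*_k$. An agent with $w_k(\mu)=0$ has $\pi_k(\mu)=0$.*
3. *Its welfare satisfies $\Phi^*(\mu)\le G(\mu,w(\mu))\le\mathrm{OPT}(\mu)$.*

The convex conjugate of $\Phi^*$ is therefore the least penalty that any admissible mechanism can use.

Part 3 gives a design method. To obtain an exactly balanced mechanism with welfare at least $\Phi$, it suffices to find a no-deficit mechanism with potential $\Phi$. Crude estimates are enough for this, as Theorem 6.1 and Proposition 6.4 show.

## 4 Which Contracts Survive

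The canonical mechanism may form only the empty network. We now determine what it forms when risks grow quadratically. The definitions allow any set $S$ of strategic agents, which Section 5 will need.

**Definition 4.1 (Surviving subspace).** For $S\subseteq[n]$ and a subspace $V\subseteq\mathcal W$, let
$$f_S(V)=2\dim V-\sum_{k\in S}\dim V_k .$$
Let $f_S^*$ be the maximum of $f_S$, and $V^*_S$ its smallest maximizer. We drop the subscript when $S=[n]$.

We have $(U+V)_k=U_k+V_k$ and $(U\cap V)_k\subseteq U_k\cap V_k$. Hence
$$f_S(U+V)+f_S(U\cap V)\ge f_S(U)+f_S(V).$$
So maximizers are closed under intersection, and $V_S^*$ is well defined.

> **Algorithm 1: Allocation matrix**
>
> **Input:** a matrix $B$ whose columns are a basis of $\mathcal W$, with row blocks $B_k$; a set $S$; a matrix $C\succ0$ on $E$.
>
> Set $L^0=\frac12B^TCB$. For $t=0,1,2,\dots$, set
> $$A^t=B(L^t)^{-1}B^T,\qquad L^{t+1}=\tfrac12B^TCB+\tfrac12\sum_{k\in S}B_k^T(A^t_{kk})^+B_k .$$

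**Proposition 4.2.** *The matrices $A^t$ decrease to a positive semidefinite limit $A_{S,C}$, and*
$$\operatorname{range}A_{S,C}=V_S^*,\qquad \operatorname{tr}(CA_{S,C})=f_S^* .$$
*If $B$ is rational, then $V_S^*$ and $f_S^*$ can be computed in deterministic polynomial time.*

In particular, the error $\operatorname{tr}(C(A^t-A_{S,C}))=\operatorname{tr}(CA^t)-f_S^*$ is known at every step.

**Theorem 4.3 (Surviving networks).** *Suppose that $\frac12Q_k(x)\le r_k(x)\le\frac\kappa2Q_k(x)$ for all $k$ and $x$, where $Q_k\succ0$ and $\kappa\ge1$. Let $Q=\operatorname{diag}(Q_1,\dots,Q_n)$ and $A=A_{[n],Q}$.*

1. *We have $\frac1{2\kappa}A(\mu)\le\Phi^*(\mu)\le\frac12A(\mu)$. Every admissible penalized mechanism forms only networks in $V^*$. The canonical mechanism forms each network in $V^*$ for some beliefs.*
2. *If $V^*=\mathcal W$, the canonical mechanism has a positive guarantee. Otherwise no admissible penalized mechanism has one.*
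3. *Suppose also that the risks are strongly convex. Consider an admissible, balanced, penalized mechanism with a positive guarantee. If $w(\cdot)$ is continuous, and $\pi_k=0$ whenever $w_k=0$, then it is the canonical mechanism.*

Thus the set of surviving networks depends only on $\mathcal W$. For quadratic risks, so does the total amount of surviving trade.

**Corollary 4.4 (Liquidity is an integer).** *Let $r_k=\frac12Q_k(\cdot)$, and let $w^\circ(\mu)$ be the efficient network. The canonical mechanism forms $A\mu=AQw^\circ(\mu)$. The eigenvalues $x_1\le\dots\le x_N$ of $AQ$ on $\mathcal W$ lie in $[0,1]$, and the following hold.*

1. *The total liquidity $x_1+\dots+x_N$ equals $f^*$.*
2. *The mechanism has guarantee $2x_1-x_1^2$. No admissible penalized mechanism has a larger one.*
3. *Suppose $\mathbb E[\mu\mu^T]$ is a positive multiple of $Q$, and let $\varphi=f^*/N$. Then the ratio of expected welfare to $\mathbb E[\mathrm{OPT}]$ lies in $[\varphi,\,2\varphi-\varphi^2]$.*

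Each $x_i$ is the fraction of efficient trade realized in one direction. Changes in covariances or risk aversions move liquidity between directions, but leave the total unchanged.

## 5 Negotiations with Misreported Risk

We now return to negotiation without a designer. In this section the true risks are $r_k=\frac12Q_k(\cdot)$ with $Q_k\succ0$. The model of [JC24] has $Q_k=2\gamma_k\Sigma$.

**Definition 5.1 (Robust equilibrium).** Each agent $k\in S$ reports a belief $\mu_k'$ and a convex function $r_k':E_k\to[0,\infty]$ with $r_k'(0)=0$. The other agents report honestly.

A *stable point* is a pair $(w,p)\in\mathcal W\times\mathcal W^\perp$ such that each $w_k$ maximizes $\langle\mu_k'-p_k,x\rangle-r_k'(x)$. The protocol selects a stable point by a fixed rule and charges agent $k$ the amount $\langle p_k,w_k\rangle$. If none exists, there are no contracts or payments.

A *robust equilibrium* is a profile $(r_k')_{k\in S}$ such that, for every $\mu$, the reports $(\mu_k,r_k')$ admit a stable point and form a Nash equilibrium.

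In such an equilibrium, an agent's belief shifts her demand schedule without changing its shape. Her deviations may change both. She needs no knowledge of the other agents' beliefs.

**Theorem 5.2.** *Let $C$ be block diagonal, with blocks $Q_k$ for $k\in S$ and $2Q_k$ for $k\notin S$.*

1. *There is a robust equilibrium that forms the network $A_{S,C}\,\mu$. For $S=[n]$, its networks and payments are those of the canonical mechanism.*
2. *Every robust equilibrium forms only networks in $V_S^*$.*

## 6 Outcomes in Model Networks

**Bilateral contracts.** Let $\mathcal W$ be the symmetric $n\times n$ matrices, with $n\ge2$. The results for this network also hold if self-investment is prohibited.

**Theorem 6.1.** *Let $r_k(x)=\gamma_k(x^T\Sigma x)^{\alpha/2}$, where $\alpha>1$, $\gamma_k>0$ and $\Sigma\succ0$. If $\alpha<2$, the canonical mechanism has a positive guarantee. If $\alpha\ge2$, no admissible mechanism has one, whether or not it is penalized.*

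So mean-variance risk lies exactly on the boundary. For any smaller exponent and any correlations, a truthful, voluntary and balanced mechanism secures a positive fraction of the optimum.

In a *network of exchanges*, each asset is traded by its own group of at least two agents, and their positions in it sum to zero.

**Proposition 6.2.**

1. *For bilateral contracts, $V_S^*=\{W\in\mathcal W:W_{ij}=0\text{ for all distinct }i,j\in S\}$.*
2. *For a network of exchanges, $V^*$ consists of the feasible networks that use only assets with at least three traders.*

Together with Theorem 5.2, part 1 shows that the ban on misreporting risk in [JC24] is essential. Without it, two strategic agents never contract with each other in a robust equilibrium. Together with Theorem 4.3, part 2 extends the classical three-trader rule to non-quadratic risks of quadratic growth and to all penalized mechanisms.

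**Transport networks.** Let the vertices of an oriented multigraph $H$ be marketplaces. Each edge is an agent who ships a signed quantity between its endpoints. Every marketplace must clear, so $\mathcal W$ is the space of circulations.

**Proposition 6.3.** *For a transport network, $f^*$ is the least number of edges whose deletion leaves a union of two forests. If $H$ is connected and has no bridge, then $V^*=\mathcal W$ if and only if $H-e$ has two edge-disjoint spanning trees for every edge $e$.*

Counting traders locally can therefore mislead. A finite square grid has four traders at each interior marketplace. But its rows and its columns are two forests, so $V^*=0$.

**Large exchanges.** In a thick market, the canonical mechanism loses little welfare.

**Proposition 6.4.** *Let $E_k=\mathbb R^d$ and $\mathcal W=\{w:\sum_kw_k=0\}$. Suppose the risks are twice continuously differentiable, with $aI\preceq\nabla^2r_k\preceq\kappa aI$, where $a>0$ and $\kappa<n-1$. Then the canonical mechanism has guarantee $1-\kappa/(n-1)$.*

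## 7 Conclusions and Future Work

Among admissible penalized mechanisms, exact balance comes for free, since the one with the least penalty spends everything it collects. For risks of quadratic growth, a dimension count identifies the networks that it can form.

Three questions remain. First, we do not know which settings allow a positive guarantee when mechanisms need not be penalized, beyond the cases settled above. Second, Theorem 6.1 finds the critical growth exponent only for bilateral networks. Third, it would be useful to compute the canonical mechanism efficiently for non-quadratic risks.

## A Proofs

### A.1 Proof of Theorem 3.3

Let $\mathcal P$ be the set of convex functions $\Phi:E\to[0,\infty)$ that vanish at $0$ and are invariant under translation by $\mathcal W^\perp$. For $\Phi\in\mathcal P$, each $\Phi_k$ also belongs to $\mathcal P$. Functions in $\mathcal P$ are continuous, and all their subgradients lie in $\mathcal W$.

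Let $\mathcal F$ be the set of $\Phi\in\mathcal P$ such that every $\mu$ has some $w\in\partial\Phi(\mu)$ with
$$\mathrm{rent}_\Phi(\mu)\le G(\mu,w). \tag{2}$$
Note that $0\in\mathcal F$. The first lemma is the standard envelope argument [Hol79].

**Lemma A.1.**

1. *If a penalized mechanism is truthful for agent $k$, then $U_k-\Phi$ does not depend on $\mu_k$. If also $U_k\ge0$ everywhere, then $U_k\ge\Phi-\Phi_k$.*
2. *$\mathcal F$ is the set of potentials of admissible penalized mechanisms.*

*Proof.* Truthfulness says that $U_k(\mu+h)\ge U_k(\mu)+\langle h,w_k(\mu)\rangle$ for all $h\in E_k$. So $U_k$ and $\Phi$ are convex in $\mu_k$ and share a subgradient at every point. Along any line in $\mu_k$ their derivatives agree almost everywhere, so their difference is constant. If $U_k\ge0$, then
$$U_k(\mu)\ge U_k(\mu)-U_k(\mu+h)=\Phi(\mu)-\Phi(\mu+h)$$
for all $h\in E_k$. This proves part 1.

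An admissible mechanism satisfies $0\le\sum_kU_k(\mu)\le G(\mu,w(\mu))$. At $\mu=0$ this forces $w(0)=0$. Hence $0\in\partial\Phi(0)$, and $\Phi\ge0$. Part 1 now gives (2), so $\Phi\in\mathcal F$.

Conversely, let $\Phi\in\mathcal F$ and choose $w(\mu)$ as in (2). This rule is penalized, with $J$ the convex conjugate of $\Phi$. Set
$$\pi_k(\mu)=\langle\mu_k,w_k(\mu)\rangle-r_k(w_k(\mu))-\Phi(\mu)+\Phi_k(\mu).$$
Then $U_k=\Phi-\Phi_k\ge0$, and there is no deficit by (2). If agent $k$ changes the reported profile from $\mu$ to $\mu'$, she obtains
$$\Phi(\mu')+\langle\mu-\mu',w(\mu')\rangle-\Phi_k(\mu)\le\Phi(\mu)-\Phi_k(\mu).$$
So the mechanism is truthful. ∎

**Lemma A.2.** *If $\Phi\in\mathcal F$, then $\Phi\le\mathrm{OPT}$. Moreover, $\Phi(\mu)\le G(\mu,w)$ for every $w\in\partial\Phi(\mu)$.*

*Proof.* Fix $s>1$ and $c>0$. Since $R$ is bounded on the unit sphere, the set $Z=\{\mathrm{OPT}\le c\}$ is compact modulo $\mathcal W^\perp$. Let $\mu$ maximize $\Phi-s\,\mathrm{OPT}$ on $Z$.

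By the optimality conditions at the efficient network $w^\circ$, there is $p\in\mathcal W^\perp$ with $\mu_k-p_k\in\partial r_k(w_k^\circ)$ for all $k$. Put
$$u_k=\max_x\{\langle\mu_k-p_k,x\rangle-r_k(x)\}\ge0,\qquad\text{so that}\qquad\sum_ku_k=\mathrm{OPT}(\mu). \tag{3}$$
Let $\mu^{(k)}$ be $\mu$ with its $k$-th block replaced by $p_k$. Subtracting $\langle p,w\rangle=0$ from the welfare and maximizing block by block gives
$$\mathrm{OPT}(\mu^{(k)})\le\sum_{j\ne k}u_j=\mathrm{OPT}(\mu)-u_k .$$
In particular, $\mu^{(k)}\in Z$. The choice of $\mu$ then gives $\Phi(\mu)-\Phi(\mu^{(k)})\ge su_k$. Sum over $k$ and take $w$ as in (2):
$$s\,\mathrm{OPT}(\mu)\le\mathrm{rent}_\Phi(\mu)\le G(\mu,w)\le\mathrm{OPT}(\mu).$$
Hence $\mathrm{OPT}(\mu)=G(\mu,w)=0$, and strict concavity of $G(\mu,\cdot)$ forces $w=0$. So $\mu$ minimizes $\Phi$, and $\Phi(\mu)=0$. It follows that $\Phi\le s\,\mathrm{OPT}$ on $Z$. Letting $c\to\infty$ and $s\downarrow1$ proves the first claim.

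For the second claim, take any $\mu$, any $w\in\partial\Phi(\mu)$, and $\nu\in\partial R(w)$. Then
$$\langle\nu,w\rangle-R(w)=\mathrm{OPT}(\nu)\ge\Phi(\nu)\ge\Phi(\mu)+\langle\nu-\mu,w\rangle .$$
This rearranges to $G(\mu,w)\ge\Phi(\mu)$. ∎

**Lemma A.3.** *The pointwise supremum $\Phi^*$ of $\mathcal F$ belongs to $\mathcal F$.*

*Proof.* By Lemma A.2 it is finite, so it belongs to $\mathcal P$. Fix $\mu$. Choose $\Phi^i\in\mathcal F$ with $\Phi^i(\mu)\to\Phi^*(\mu)$, and choose $w^i\in\partial\Phi^i(\mu)$ as in (2).

Since $G(\mu,w^i)\ge0$ and $R$ is superlinear, a subsequence of the $w^i$ converges to some $w$. The inequalities $\Phi^*(\nu)\ge\Phi^i(\mu)+\langle w^i,\nu-\mu\rangle$ show that $w\in\partial\Phi^*(\mu)$. Since $\Phi_k^i\le\Phi_k^*$,
$$\sum_k\big(\Phi^i(\mu)-\Phi_k^*(\mu)\big)\le G(\mu,w^i).$$
Passing to the limit gives (2). ∎

The next lemma is the main step. It adds one network to the mechanism's menu. The penalty on that network is chosen so that, at any beliefs where it is selected, the mechanism can afford it.

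**Lemma A.4 (No money is left over).** *For every $\mu^0$ and every $w^0\in\partial\Phi^*(\mu^0)$, we have $G(\mu^0,w^0)\le\mathrm{rent}_{\Phi^*}(\mu^0)$.*

*Proof.* Let $\ell_0$ be the affine function with slope $w^0$ that supports $\Phi^*$ at $\mu^0$. For each $k$, let $\ell_k$ be an affine function that supports $\Phi_k^*$ at $\mu^0$, and let $v^k\in\mathcal W$ be its slope. For $\varepsilon>0$, define
$$w^\varepsilon=\frac{w^0+\varepsilon\sum_kv^k}{1+(n-1)\varepsilon}\in\mathcal W,\qquad \ell=\frac{\ell_0+\varepsilon\big(G(\cdot,w^\varepsilon)+\sum_k\ell_k\big)}{1+n\varepsilon}.$$
The function $\ell$ is affine, with slope
$$\frac{(1+(n-1)\varepsilon)w^\varepsilon+\varepsilon w^\varepsilon}{1+n\varepsilon}=w^\varepsilon .$$
Each term in the numerator of $\ell$ is nonpositive at $0$, so $\ell(0)\le0$. The definition of $\ell$ rearranges to the identity
$$G(\cdot,w^\varepsilon)-\sum_k(\ell-\ell_k)=\frac{\ell-\ell_0}{\varepsilon}. \tag{4}$$

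Let $\Psi=\max(\Phi^*,\ell)$. Then $\Psi\in\mathcal P$ and $\Psi_k\ge\Phi_k^*\ge\ell_k$. We check (2) for $\Psi$ at an arbitrary $\mu$.

- Suppose $\Psi(\mu)=\Phi^*(\mu)$. Then $\partial\Phi^*(\mu)\subseteq\partial\Psi(\mu)$ and $\mathrm{rent}_\Psi(\mu)\le\mathrm{rent}_{\Phi^*}(\mu)$. So (2) follows from Lemma A.3.
- Suppose $\Psi(\mu)=\ell(\mu)>\Phi^*(\mu)$. Then $w^\varepsilon\in\partial\Psi(\mu)$ and $\ell(\mu)>\ell_0(\mu)$. By (4), $\mathrm{rent}_\Psi(\mu)\le\sum_k(\ell-\ell_k)(\mu)\le G(\mu,w^\varepsilon)$.

Thus $\Psi\in\mathcal F$, and maximality gives $\ell(\mu^0)\le\Phi^*(\mu^0)$. By the definition of $\ell$, this says
$$G(\mu^0,w^\varepsilon)+\sum_k\Phi_k^*(\mu^0)\le n\,\Phi^*(\mu^0).$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

*Proof of Theorem 3.3.* For a finite convex function, the subdifferential at a point is the closed convex hull of the limits of gradients at nearby points of differentiability [Roc70, Theorem 25.6].

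Inequality (2) holds for the gradients of $\Phi^*$. It passes to their limits by continuity, and to the closed convex hull by concavity of $G(\mu,\cdot)$. Combined with Lemma A.4, this gives
$$G(\mu,w)=\mathrm{rent}_{\Phi^*}(\mu)\qquad\text{for all }\mu\text{ and all }w\in\partial\Phi^*(\mu). \tag{5}$$
A strictly concave function is not constant on any segment. Hence every $\partial\Phi^*(\mu)$ is a single point, and $\Phi^*$ is continuously differentiable.

By Lemmas A.1 and A.3, some admissible penalized mechanism has potential $\Phi^*$, and no other has a larger potential at any point. Any mechanism of this kind with potential $\Phi^*$ has $w=\nabla\Phi^*$ and $U_k\ge\Phi^*-\Phi_k^*$. By (5),
$$0\le\sum_k\pi_k=G-\sum_kU_k\le G-\mathrm{rent}_{\Phi^*}=0 .$$
So it is balanced and $U_k=\Phi^*-\Phi_k^*$, which also proves uniqueness.

If $w_k(\mu)=0$, then $\mu$ minimizes $\Phi^*$ on $\mu+E_k$. Hence $U_k(\mu)=0$ and $\pi_k(\mu)=0$. Part 3 is Lemma A.2. ∎

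### A.2 Proof of Proposition 4.2

To a matrix $A\succeq0$ with range $V\subseteq\mathcal W$, associate the functions
$$K(w)=\sup_{\mu\in E}\{2\langle\mu,w\rangle-A(\mu)\},\qquad K_k(x)=\sup_{h\in E_k}\{2\langle h,x\rangle-A(h)\}. \tag{6}$$
These are the quadratic forms of $A^+$ on $V$ and of $A_{kk}^+$ on $V_k$. They are infinite elsewhere.

We use $K$ as an inner product on $V$, so that $K(A\mu,v)=\langle\mu,v\rangle$ for $v\in V$. In this inner product, $AE_k$ is the orthogonal complement of $\{v\in V:v_k=0\}$. Let $P_k$ be the orthogonal projection onto $AE_k$. Then (6) gives
$$K_k(w_k)=K(P_kw)\quad\text{for }w\in V,\qquad \inf_{h\in E_k}A(\mu+h)=A(\mu)-K_k\big((A\mu)_k\big). \tag{7}$$

Let $u^1,\dots,u^m$ be a $K$-orthonormal basis of a subspace $U\subseteq V$. The restriction of $P_k$ to $U$ is a contraction of rank $\dim U_k$. Bounding its squared Frobenius norm gives
$$\sum_iK_k(u_k^i)\le\dim U_k,\qquad\text{with equality if }U=V. \tag{8}$$
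For a $K$-orthonormal basis of all of $V$, we have $A=\sum_iu^i(u^i)^T$. Extending the basis of $U$ to one of $V$ therefore gives
$$\sum_{i\le m}C(u^i)\le\operatorname{tr}(CA),\qquad\text{with equality if and only if }U=V. \tag{9}$$

**Convergence.** Let $K^t$ be associated with $A^t$. On $\mathcal W$, Algorithm 1 reads $2K^0=C$ and
$$2K^{t+1}(w)=C(w)+\sum_{k\in S}K_k^t(w_k).$$
Clearly $K^1\ge K^0$. If $K^t\ge K^{t-1}$, then $A^t\preceq A^{t-1}$. This gives $K_k^t\ge K_k^{t-1}$, and so $K^{t+1}\ge K^t$. Hence $A^t$ decreases to a limit $A$, and
$$2K^t(w)\le C(w)+\sum_{k\in S}K_k^t(w_k)\qquad\text{for }w\in\mathcal W. \tag{10}$$
Suprema commute with increasing limits. So by (6), $K^t$ and $K_k^t$ increase to the functions $K$ and $K_k$ associated with $A$. On $V=\operatorname{range}A$, we obtain
$$2K(w)=C(w)+\sum_{k\in S}K_k(w_k). \tag{11}$$

**Range and trace.** Let $U\subseteq\mathcal W$ be any subspace, and sum (10) over a $K^t$-orthonormal basis of $U$. By (8) and (9), $f_S(U)\le\operatorname{tr}(CA^t)$. Hence $f_S^*\le\operatorname{tr}(CA)$.

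Now let $U\subseteq V$, and sum (11) over a $K$-orthonormal basis of $U$. This gives $f_S(V)=\operatorname{tr}(CA)$, and $f_S(U)<\operatorname{tr}(CA)$ when $U\ne V$. So $V$ maximizes $f_S$ and none of its proper subspaces does. Thus $V=V_S^*$.

**Computation.** We use [IQS18, Theorem 1.5]. Given a basis of a space $\mathcal B$ of rational square matrices, it finds in deterministic polynomial time a subspace $U$ maximizing $\dim U-\dim\mathcal B(U)$. Here $\mathcal B(U)$ is the span of all images of $U$. It also returns a matrix whose rank certifies optimality, so $U$ remains optimal over $\mathbb R$. Rectangular matrices can be padded with zeros.

Let $\mathcal B$ consist of the stacked matrices $(X_k\otimes B_k)_{k\in S}$, where each $X_k$ is an arbitrary $(N+1)\times(2N+1)$ matrix. For $U\subseteq\mathbb R^{2N+1}\otimes\mathbb R^N$, let $Y\subseteq\mathbb R^N$ be the span of the $2N+1$ components of all vectors in $U$. Then
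$$U\subseteq\mathbb R^{2N+1}\otimes Y,\qquad \mathcal B(U)=\bigoplus_{k\in S}\mathbb R^{N+1}\otimes B_kY .$$
So every optimal $U$ equals $\mathbb R^{2N+1}\otimes Y$. With $V=BY$, its value is $(N+1)f_S(V)-\dim V$. Since $f_S$ is integer-valued and $\dim V\le N$, the unique optimum is $V=V_S^*$. ∎

### A.3 Proof of Theorem 4.3

We first show that no nonlinear rule improves on $A_{S,C}$.

**Lemma A.5 (Comparison).** *Let $\Phi\in\mathcal P$. Suppose every $\mu$ has some $w\in\partial\Phi(\mu)$ with*
$$\sum_{k\in S}(\Phi-\Phi_k)(\mu)\le\langle\mu,w\rangle-\tfrac12C(w). \tag{12}$$
*Then $\Phi\le\frac12A_{S,C}(\cdot)$, and all subgradients of $\Phi$ lie in $V_S^*$.*

*Proof.* For $w$ as in (12), we have $C(w)\le2\langle\mu,w\rangle$, so $\|w\|=O(\|\mu\|)$. Hence $\Phi(\mu)\le\langle\mu,w\rangle=O(\|\mu\|^2)$.

Fix $t$, and write $A=A^t$ and $K=K^t$. Since $A$ is positive definite on $\mathcal W$, the number
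$$s=\sup_{0\ne\mu\in\mathcal W}\frac{2\Phi(\mu)}{A(\mu)}$$
is finite. By invariance, $2\Phi\le sA(\cdot)$ on all of $E$.

Suppose that $s>1$. For $0<\varepsilon<1$, choose $0\ne\mu\in\mathcal W$ with $2\Phi(\mu)\ge(s-\varepsilon)m$, where $m=A(\mu)$. Put $z=A\mu$, so that $K(z)=m$, and take $w$ as in (12).

For all $\nu$ we have $\Phi(\mu)+\langle w,\nu-\mu\rangle\le\frac s2A(\nu)$. Optimizing over $\nu$ gives $K(w)\le2s(\langle\mu,w\rangle-\Phi(\mu))$. Therefore
$$K(w-sz)=K(w)-2s\langle\mu,w\rangle+s^2m\le s\varepsilon m .$$
The forms $C$ and $K$ are equivalent on $\mathcal W$. So twice the right side of (12) equals
$$2sm-s^2C(z)+O(\sqrt\varepsilon)\,m,$$
with a constant that does not depend on $\varepsilon$ or $\mu$.

By (7), $2\Phi_k(\mu)\le s(m-K_k(z_k))$. Using (10), twice the left side of (12) is at least
$$s\sum_{k\in S}K_k(z_k)-n\varepsilon m\ \ge\ 2sm-sC(z)-n\varepsilon m .$$
Together these give $s(s-1)C(z)\le O(\sqrt\varepsilon)K(z)$, which is impossible for small $\varepsilon$. Hence $s\le1$. Letting $t\to\infty$ proves the bound.

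In particular, $\Phi$ vanishes on the subspace $(V_S^*)^\perp$. Every affine minorant of $\Phi$ is then bounded above on this subspace, so its slope lies in $V_S^*$. ∎

*Proof of Theorem 4.3.* **Part 1.** Since $R\ge\frac12Q(\cdot)$, every $\Phi\in\mathcal F$ satisfies (12) with $S=[n]$ and $C=Q$. Lemma A.5 gives the upper bound and confines all networks to $V^*$.

For the lower bound, let $\Phi=\frac1{2\kappa}A(\cdot)$ and $z=A\mu$. By (7) and (11),
$$\mathrm{rent}_\Phi(\mu)=\frac1{2\kappa}\sum_kK_k(z_k)=\frac1\kappa\Big(\langle\mu,z\rangle-\tfrac12Q(z)\Big)\le G(\mu,z/\kappa).$$
Since $z/\kappa=\nabla\Phi(\mu)$, we have $\Phi\in\mathcal F$, and so $\Phi^*\ge\Phi$.

For $v\in V^*$, the function $\Phi^*(\mu)-\langle\mu,v\rangle$ is therefore coercive on $V^*$. At its minimizer there, $\nabla\Phi^*(\mu)-v$ both lies in $V^*$ and is orthogonal to $V^*$. So the canonical mechanism forms $v$.

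**Part 2.** On $\mathcal W$, the function $\mathrm{OPT}(\mu)$ lies between two positive multiples of $\|\mu\|^2$. If $V^*=\mathcal W$, so does $A(\mu)$. Part 1 and Theorem 3.3(3) then give a positive guarantee.

Otherwise, choose $0\ne\mu\in\mathcal W$ orthogonal to $V^*$. Every $w\in V^*$ has $G(\mu,w)\le0<\mathrm{OPT}(\mu)$.

**Part 3.** Let $\Psi$ be the potential of the given mechanism. It has a continuous selection of subgradients, so it is continuously differentiable and $w=\nabla\Psi$.

The guarantee gives $\langle\mu,w(\mu)\rangle\ge c\|\mu\|^2$ on $\mathcal W$, for some $c>0$. Hence $\|w(\mu)\|\ge c\|\mu\|$ there, and $\Psi(\mu)\ge\frac c2\|\mu\|^2$ by (1). Also $\|w(\mu)\|=O(\|\mu\|)$, because welfare is nonnegative.

By coercivity, the infimum defining $\Psi_k$ is attained. At a minimizer $w_k=0$, and so $U_k=0$. Lemma A.1 gives $U_k=\Psi-\Psi_k$ everywhere. Balance then gives $\mathrm{rent}_\Psi(\mu)=G(\mu,w(\mu))$.

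Let $s$ be the supremum of $\Phi^*/\Psi$ on $\mathcal W\setminus\{0\}$, which is finite. Suppose that $s>1$, and put $g=s\Psi-\Phi^*\ge0$. For $0<\varepsilon<\frac12$, choose $0\ne\nu\in\mathcal W$ with $g(\nu)\le\varepsilon^2\|\nu\|^2$. Let $\mu$ minimize $g(\mu)+\|\mu-\nu\|^2$ on $\mathcal W$. Then
$$g(\mu)\le\varepsilon^2\|\nu\|^2,\qquad\|\mu-\nu\|\le\varepsilon\|\nu\|,\qquad\|\nabla g(\mu)\|\le2\varepsilon\|\nu\| .$$
Since $\Phi_k^*\le s\Psi_k$, we have $\mathrm{rent}_{\Phi^*}\ge s\,\mathrm{rent}_\Psi-ng$. With $w=w(\mu)$, equation (5) turns this into
$$G\big(\mu,\,sw-\nabla g(\mu)\big)\ge s\,G(\mu,w)-n\,g(\mu).$$
The function $R$ is convex, nonnegative and quadratically bounded, so it is $O(\varrho)$-Lipschitz on the ball of radius $\varrho$. It follows that
$$R(sw)-sR(w)\le O(\varepsilon)\|\nu\|^2 .$$
On the other hand, strong convexity with modulus $a$ gives
$$R(sw)-sR(w)\ge\tfrac a2s(s-1)\|w\|^2\ge\tfrac{ac^2}8s(s-1)\|\nu\|^2 .$$
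These bounds conflict for small $\varepsilon$. So $s\le1$ and $\Psi=\Phi^*$. The uniqueness in Theorem 3.3 finishes the proof. ∎

### A.4 Proof of Corollary 4.4

Theorem 4.3 with $\kappa=1$ gives $\Phi^*=\frac12A(\cdot)$. Since $\mu-Qw^\circ\in\mathcal W^\perp$, the network is $A\mu=AQw^\circ$.

The map $AQ$ is self-adjoint on $\mathcal W$ for the inner product $Q$. For $u\in\mathcal W$,
$$0\le Q(AQu,u)=2\Phi^*(Qu)\le2\,\mathrm{OPT}(Qu)=Q(u).$$
So its eigenvalues lie in $[0,1]$. Their sum is $\operatorname{tr}(QA)=f^*$, which is part 1.

Let $u^i$ be a $Q$-orthonormal eigenbasis. The coordinates of $w^\circ$ in this basis are $\langle\mu,u^i\rangle$. For every $w\in\mathcal W$ we have $2G(\mu,w)=Q(w^\circ)-Q(w-w^\circ)$. Hence
$$2G(\mu,A\mu)=\sum_i(2x_i-x_i^2)\langle\mu,u^i\rangle^2,\qquad 2\,\mathrm{OPT}(\mu)=\sum_i\langle\mu,u^i\rangle^2 .$$
This gives the guarantee in part 2.

Suppose another admissible penalized mechanism has guarantee $2y-y^2$, with $y\in[0,1]$. Then $Q(w-w^\circ)\le(1-y)^2Q(w^\circ)$. By Cauchy–Schwarz, $\langle\mu,w\rangle=Q(w^\circ,w)\ge yQ(w^\circ)$. By (1), its potential is at least $y\,\mathrm{OPT}$. Comparing with $\Phi^*$ at $\mu=Qu^1$ gives $y\le x_1$.

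In part 3, the variables $\langle\mu,u^i\rangle$ have equal second moments. So the ratio is $\frac1N\sum_i(2x_i-x_i^2)$. This is at least $\varphi$ because $x_i^2\le x_i$, and at most $2\varphi-\varphi^2$ by Jensen's inequality. ∎

### A.5 Proof of Theorem 5.2

**Part 1.** Write $A=A_{S,C}$ and $V=V_S^*$, and let $K,K_k$ be as in (6). We use the following property of $V$.

> $(\ast)$ If $w\in\mathcal W$, and $w_j\in V_j$ for all but at most one $j\in S$, then $w\in V$.

Indeed, if $w\notin V$, then $f_S(V+\mathbb Rw)\ge f_S(V)+1$, which contradicts maximality.

For $k\in S$, let $D_k=V_k$ and $q_k=\frac12(Q_k+K_k)$. For $k\notin S$, let $D_k=E_k$ and $q_k=Q_k$. Each agent reports the risk $\frac12q_k(\cdot)$ on $D_k$, and $\infty$ elsewhere. Put $D=\bigoplus_kD_k$. Then $\mathcal W\cap D=V$ by $(\ast)$, and $\sum_kq_k(w_k)=K(w)$ on $V$ by (11).

A stable network maximizes reported welfare over $\mathcal W$. With true beliefs it must therefore be $z=A\mu$. The linear functional
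$$y\mapsto\langle\mu,y\rangle-\sum_jq_j(z_j,y_j)$$
on $D$ vanishes on $\mathcal W\cap D$. So it extends to a functional on $E$ that vanishes on $\mathcal W$. This extension is a price vector that makes $z$ stable.

Now let agent $k\in S$ make any report, and suppose that a stable point $(w,p)$ results. By $(\ast)$, $w\in V$. For $j\ne k$, optimality gives
$$\langle\mu_j-p_j,y\rangle=q_j(w_j,y)\qquad\text{for all }y\in D_j. \tag{13}$$
For $v\in V$ with $v_k=0$, summing (13) gives $K(z,v)=\langle\mu,v\rangle=K(w,v)$. Hence $z-w=P_k(z-w)$. Using (13), $\langle p,w\rangle=0$ and (7), agent $k$'s true utility is
$$
\begin{aligned}
\langle\mu,w\rangle-\sum_{j\ne k}q_j(w_j)-\tfrac12Q_k(w_k)&=K(z-w,w)+\tfrac12K_k(w_k)\\
&=K_k(z_k-w_k,w_k)+\tfrac12K_k(w_k)\\
&=\tfrac12K_k(z_k)-\tfrac12K_k(z_k-w_k).
\end{aligned}
$$
The proposed report attains the maximum $\frac12K_k(z_k)\ge0$. A deviation with no stable point yields $0$. So the reports form a robust equilibrium.

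For $S=[n]$, equation (7) shows that this utility is $\Phi^*-\Phi_k^*$. Hence the networks and payments are those of the canonical mechanism.

**Part 2.** A robust equilibrium defines a penalized mechanism with $J(w)=\sum_kr_k'(w_k)$. Its potential $\Phi$ lies in $\mathcal P$.

The mechanism is truthful for each $k\in S$. Such an agent can also secure utility $0$ by reporting infinite risk at every nonzero position. By Lemma A.1, $U_k\ge\Phi-\Phi_k$.

An honest agent $j$ has $\mu_j-p_j=Q_jw_j$, so her utility is $\frac12Q_j(w_j)$. Payments sum to zero, and therefore
$$\sum_{k\in S}U_k=\langle\mu,w\rangle-\tfrac12C(w).$$
This gives (12), and Lemma A.5 shows that $w\in V_S^*$. ∎

## B Analysis of Model Networks

### B.1 Proof of Theorem 6.1

Index the contracts by $e$. Let $\theta_e$ be the sum of the beliefs about $e$ held by its one or two parties, so that $\langle\mu,w\rangle=\sum_e\theta_eW_e$. By equivalence of norms, there are $c_1,c_2>0$ with
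$$c_1\sum_e|W_e|^\alpha\le R(W)\le c_2\sum_e|W_e|^\alpha .$$
Let $\beta=\alpha/(\alpha-1)$. Then $\mathrm{OPT}$ lies between two positive multiples of $\sum_e|\theta_e|^\beta$.

**The case $\alpha<2$.** Here $\beta>2$. Take $\Phi=\varepsilon\sum_e|\theta_e|^\beta$. Each contract has at most two parties, so $\mathrm{rent}_\Phi\le2\Phi$.

The gradient of $\Phi$ is the network $W_e=\varepsilon\beta\operatorname{sgn}(\theta_e)|\theta_e|^{\beta-1}$. Its welfare is at least
$$\big(\beta-c_2\beta^\alpha\varepsilon^{\alpha-1}\big)\Phi .$$
This is at least $2\Phi$ for small $\varepsilon>0$. So $\Phi\in\mathcal F$, and Theorem 3.3(3) gives a positive guarantee.

**The case $\alpha\ge2$.** Here $\beta\le2$. Suppose an admissible mechanism has a positive guarantee. Let agents 1 and 2 hold beliefs $b$ and $-a$ about their common contract, and set all other beliefs to zero. Let $x(b,a)$ be the size of this contract.

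For $z=b-a>0$, welfare is at most $zx-c_1|x|^\alpha$. The guarantee therefore implies
$$\eta:=\inf_{b>a}\frac{x(b,a)}{(b-a)^{\beta-1}}>0 .$$
Truthfulness and voluntary participation give
$$U_1\ge\int_a^bx(\tau,a)\,d\tau\ge\frac{\eta z^\beta}\beta,\qquad U_2\ge\int_a^bx(b,\tau)\,d\tau\ge\frac{\eta z^\beta}\beta .$$
All other utilities are nonnegative, and there is no deficit. Hence
$$zx\ge\Big(\frac{2\eta}\beta+c_1\eta^\alpha\Big)z^\beta .$$
Dividing by $z^\beta$ and taking the infimum gives $\eta\ge2\eta/\beta+c_1\eta^\alpha>\eta$, a contradiction. ∎

### B.2 Proof of Proposition 6.2

In both cases, $\mathcal W$ is a direct sum of spaces on disjoint coordinates, one for each contract or asset. Run Algorithm 1 with $C=I$ and a basis adapted to this sum. Every iterate is block diagonal over the summands. By Proposition 4.2, $V_S^*$ is the direct sum of the surviving subspaces of the summands.

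A single contract spans a line, on which $f_S$ equals $2$ minus the number of strategic parties. The line survives exactly when this value is positive. This proves part 1.

For one asset with $m$ traders, a nonzero subspace with support of size $j$ has $f\le2(j-1)-j=j-2$. The whole space attains $m-2$, and no other nonzero subspace does. So the surviving subspace is the whole space if $m\ge3$, and zero if $m=2$. ∎

### B.3 Proof of Proposition 6.3

For an edge set $F$, let $\operatorname{rk}F$ be the size of its largest forest. Let $Z(F)$ be the space of circulations supported in $F$, which has dimension $|F|-\operatorname{rk}F$.

A subspace $U$ with support $F$ satisfies $f(U)\le|F|-2\operatorname{rk}F$, with equality only if $U=Z(F)$. Conversely, $f(Z(F))\ge|F|-2\operatorname{rk}F$ for every $F$. Hence
$$f^*=\max_F\big(|F|-2\operatorname{rk}F\big),$$
and $V^*$ is the space of all circulations on its support.

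Let $u(H)$ be the largest size of a union of two forests in $H$, which has $n$ edges. The matroid union theorem [Sch03, Chapter 42] states that
$$u(H)=\min_F\big(n-|F|+2\operatorname{rk}F\big).$$
So $f^*=n-u(H)$, which is the first claim.

Now let $H$ be connected and bridgeless, with $v$ vertices. Then $\mathcal W$ has full support, and $f(\mathcal W)=n-2(v-1)$. We claim that $V^*=\mathcal W$ if and only if $f^*(H-e)<f(\mathcal W)$ for every edge $e$.

If $V^*=\mathcal W$, every proper subspace has a smaller value of $f$, so these inequalities hold. Conversely, they force $V^*$ to have full support, and hence to equal $\mathcal W$.

Finally, $f^*(H-e)=n-1-u(H-e)$. So the inequality for $e$ says that $u(H-e)\ge2(v-1)$. This holds exactly when $H-e$ has two edge-disjoint spanning trees. ∎

### B.4 Proof of Proposition 6.4

Let $w$ be the efficient network at $\mu$, with prices $p$ and utilities $u_k$ as in (3). Fix $k$, and define a feasible network $v$ by $v_k=0$ and $v_j=w_j+w_k/(n-1)$ for $j\ne k$.

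Since $v_k=0$, the welfare of $v$ does not depend on $\mu_k$. The upper bound on the Hessians then gives
$$\inf_{h\in E_k}\mathrm{OPT}(\mu+h)\ge G(\mu,v)\ge\sum_{j\ne k}u_j-\frac{\kappa a}{2(n-1)}\|w_k\|^2 .$$
Let $s=1-\kappa/(n-1)$ and $\Phi=s\,\mathrm{OPT}$, so that $sw\in\partial\Phi(\mu)$. Summing over $k$ yields
$$\mathrm{rent}_\Phi(\mu)\le s\,\mathrm{OPT}(\mu)+\tfrac a2s(1-s)\|w\|^2\le G(\mu,sw).$$
The last step is strong concavity of $G(\mu,\cdot)$ on the segment from $0$ to $w$. Hence $\Phi\in\mathcal F$, and Theorem 3.3(3) gives the guarantee $s$. ∎
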